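\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}

\title{Universal Matrix Completion in Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix completion scheme is universal if it recovers every incoherent low-rank matrix. Bhojanapalli and Jain showed that under the standard incoherence assumption, a universal scheme that fixes all its observations in advance needs $\Omega(n^2)$ entries. We determine what happens when the entries may be read in several rounds. We show that one fixed set of $O(\mu nr\log(2\mu r))$ entries, followed by $r$ rows and $r$ columns, suffices to recover every $\mu$-incoherent $n\times n$ matrix of rank $r$ exactly, by a deterministic polynomial-time algorithm. No other assumption on the matrix is needed, and for $\mu\ge16$ the count is optimal up to a constant among all deterministic schemes. We then find the cost of using few rounds. For every fixed $T\ge 2$, with $\mu\geq64$ and $n\ge(\mu r)^3$, universal completion in $T$ rounds takes
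\[
\mu\, n\, r^{1+\frac{1}{2T-3}}
\]
entries, up to a factor $\exp(O((\log\log n)^3))$. So the dependence on the rank is $r^2$ for two rounds, $r^{4/3}$ for three and $r^{6/5}$ for four.
\end{abstract}

\section{Introduction}
This paper is about \emph{universal} matrix completion, in which a single sampling scheme must recover all incoherent matrices of rank $r$. The usual guarantees are weaker: they fix the matrix first and then draw the observed positions at random. They say nothing about a matrix that depends on the sample, as it may when a sensing design is reused or made public.

Bhojanapalli and Jain \cite{BJ} posed the universal problem. They proposed observing $O(\mu^2nr^2)$ entries along the edges of an expander, and analyzed this under a strong incoherence assumption that they call A2. They also showed that the standard assumption A1 is not enough for a fixed set of observations, even at rank two and with a quarter of the entries observed. But A2 is a heavy price. As stated, it fails for every matrix of rank at least two unless $\Omega(n^2)$ entries are observed (see Claim~\ref{cl:a2}). Its weaker variants are conditions on the matrix and the sample together, and so they exclude precisely the matrices that are adapted to the sample.

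We keep the standard assumption and the demand that every matrix be recovered exactly, and we let the scheme look at some entries before it chooses others. There are then two questions. How many entries does universality require? And how many rounds of looking?

We answer the first question up to a constant factor. There is a fixed set $\Omega$ of $O(\mu nr\log(2\mu r))$ positions such that Gaussian elimination, with pivots taken from $\Omega$, recovers every matrix satisfying A1. Outside $\Omega$ it reads only $r(2n-r)$ entries. No deterministic scheme does better, however adaptive it is. The bound is nearly linear in $\mu r$ and has no factor $\log n$. Up to a constant it never exceeds the $\mu nr\log n$ entries that uniform sampling needs for a \emph{single} matrix.

Elimination takes $r+1$ rounds. Our main result gives the exact exponent of the rank for every fixed number of rounds:
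\begin{center}
\begin{tabular}{l|cccccc}
Rounds & $1$ & $2$ & $3$ & $4$ & $T$ & unlimited\\ \hline
Entries & $n^2$ & $\mu nr^2$ & $\mu nr^{4/3}$ & $\mu nr^{6/5}$ & $\mu nr^{1+1/(2T-3)}$ & $\mu nr\log(\mu r)$
\end{tabular}
\end{center}
The first column is from \cite{BJ,Har2}, and the others are proved here. Thus a second round already removes the $n^2$ barrier, and the $nr^2$ rate sought in \cite{BJ} turns out to be the true cost of two rounds. Randomized schemes have no such hierarchy, since for them one round gives a rate nearly linear in $r$.

{\bf Notation}: A \emph{line} is a row or a column, and a \emph{pattern} is a subset of $[n]\times[n]$. The row and column spaces of $M$ are $\row(M)$ and $\col(M)$. For $C\subseteq[n]$, we write $\one_C$ for its indicator vector and $\R^C$ for the vectors supported in $C$. For a subspace $W\subseteq\R^n$, we write $W^{-C}$ for its image under setting the coordinates in $C$ to zero. The \emph{leverage scores} of $W$ are the diagonal entries of the orthogonal projection onto $W$. The nuclear norm is $\|\cdot\|_*$. Logarithms are natural, $n\ge16$, and $\Lambda=\exp(c_1(\log\log n)^3)$ for a large absolute constant $c_1$.

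{\bf Paper Organization}: Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:def} sets up the model. Section~\ref{sec:main} states the results and proves those for unlimited rounds. Section~\ref{sec:disc} returns to the assumptions of \cite{BJ}. Section~\ref{sec:proof} proves the tradeoff between rounds and entries, using lemmas that are proved in the appendix.

\section{Related work}\label{sec:related}
{\bf Matrix completion}: Exact recovery from random entries goes back to \cite{CR,CT}. For a fixed incoherent matrix, the optimal number of uniform samples is now known to be of order $\mu nr\log n$ \cite{Har1,Yan}.

{\bf Other sampling schemes}: Randomized schemes can replace $\log n$ by $\log r$ at constant failure probability. This was shown for adaptive sampling in \cite{BZ}, improving on \cite{KS}, and for sampling whole rows and columns in \cite{XJZ}. Hariri \cite{Har2} determined the cost of the nonadaptive designs. Each of these upper bounds concerns a matrix that is independent of the random choices.

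{\bf Universality}: Exact recovery from deterministic patterns has been studied under conditions that tie the singular vectors to the pattern \cite{BJ,BV,LMSH,LLYW}. Without such conditions, expanders give approximate recovery \cite{HSS}, while exact recovery from a fixed pattern takes $\Theta(n^2)$ entries for every $r\ge2$ \cite{BJ,Har2}. We know of no earlier deterministic scheme that recovers all incoherent matrices exactly from $o(n^2)$ entries.

{\bf Techniques}: Our elimination algorithm is the familiar cross approximation method \cite{Beb}; what is new is a small fixed set that always contains a pivot. To find that set we adapt the sparse basis argument used for the minrank of random graphs \cite{GRW,ABGMM}. The matching lower bound is a K\H{o}v\'ari--S\'os--Tur\'an count \cite{KST}. For few rounds we use extractors in place of spectral expanders, an idea from \cite{WZ}. We need them to be quantum-proof \cite{DPVR}, a property that \cite{CW} relates to matrix sampling. We combine this with the scaling method of \cite{Bar,For,BCCT}. Trading rounds against queries is a theme that goes back at least to \cite{Val}.

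\section{Problem Definition \& Assumptions}\label{sec:def}
Let $M\in\R^{n\times n}$ have rank $r$. Fix $\mu\ge1$ with $\mu r\le n$, and put
\[
K=\mu r,\qquad s=n/K.
\]

{\bf Incoherence assumption}: We make only the standard assumption.
\begin{itemize}
\item {\bf A1}\quad All leverage scores of $\row(M)$ and $\col(M)$ are at most $\mu r/n$.
\end{itemize}
Let $\cM$ be the set of rank-$r$ matrices that satisfy A1.

{\bf Sampling schemes}: In each round, a scheme chooses a set of positions as a deterministic function of the values seen so far, and reads those entries. After its last round it outputs a matrix. It is \emph{universal} if it outputs $M$ for every $M\in\cM$. Let $Q_T$ be the least worst-case number of entries read by a universal scheme with $T$ rounds, and let $Q_\infty=\min_TQ_T$. In lower bounds we may assume that a scheme respects its budget on all answers, by stopping it when it would not.

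Our upper bounds use A1 only through the following consequence.

\begin{definition}
A subspace $W\subseteq\R^n$ is \emph{$\theta$-spread} if $\dim(W\cap\R^C)\le|C|/\theta$ for all $C\subseteq[n]$. A matrix is $\theta$-spread if its row and column spaces are. A pattern is \emph{$\theta$-hitting} if no nonzero $\theta$-spread matrix vanishes on it.
\end{definition}

In other words, each $k$-dimensional subspace of a $\theta$-spread space has support of size at least $\theta k$. Every $M\in\cM$ is $s$-spread, because leverage scores sum to the dimension and can only decrease on passing to a subspace.

Deleting a set $R$ of rows lowers the rank by $\dim(\col(M)\cap\R^R)$ and can only shrink the row space. Hence, if $M$ is $s$-spread,
\begin{equation}\label{eq:delete}
\rank M_{[n]\setminus R,\,[n]\setminus C}\ \ge\ \rank M-\lfloor|R|/s\rfloor-\lfloor|C|/s\rfloor .
\end{equation}

\section{Main Results}\label{sec:main}
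We first allow any number of rounds, and then limit it.

\subsection{Optimal universal completion}

\begin{algorithm}[ht]
\caption{Elimination with pivots in $\Omega$}\label{alg}
\begin{algorithmic}
\STATE Read $M$ on $\Omega$. Set $\widehat M=0$, and write $H=M-\widehat M$ throughout.
\WHILE{$H_{ij}\ne0$ for some $(i,j)\in\Omega$}
\STATE Read row $i$ and column $j$ of $M$, and set $\widehat M\leftarrow\widehat M+H_{:,j}H_{i,:}/H_{ij}$.
\ENDWHILE
\STATE Output $\widehat M$ in factored form.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item[(a)] If $\Omega$ is $s$-hitting, then Algorithm~\ref{alg} recovers every $M\in\cM$. It reads at most $|\Omega|+r(2n-r)$ entries and uses $O(r|\Omega|+nr^2)$ arithmetic operations.
\item[(b)] For an absolute constant $c_2$, a set of $N\ge c_2nK\log(2K)$ independent uniform positions is $s$-hitting with probability at least $1-1/n$.
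\item[(c)] An $s$-hitting set of size at most $2\Lambda nK$ can be constructed deterministically in polynomial time.
\end{enumerate}
\end{theorem}

The randomness in (b) is used once, to design $\Omega$. We prove (a) and (b) now, and (c) after Lemma~\ref{lem:gamma}. We use two standard facts.
\begin{itemize}
\item Polynomials in $v$ variables whose degrees sum to $D$ have at most $\binom{v+D}{v}$ zero patterns \cite{RBG}.
\item Suppose that every set in a finite family has probability at least $\epsilon\ge8/N$, and that the family has at most $P$ traces on any $2N$ points. Then $N$ independent samples miss some set of the family with probability at most $2P\,2^{-\epsilon N/2}$ \cite{BEHW}.
\end{itemize}

\begin{proof}
(a) Each step replaces $H$ by a Schur complement. This lowers its rank by one and shrinks its row and column spaces. So $H$ remains $s$-spread, and the loop stops exactly when $H=0$, after $r$ steps. A step computes two lines of $H$ and updates $H$ on $\Omega$, which costs $O(nr+|\Omega|)$.

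(b) Let $H$ be $s$-spread, with rank $k\ge1$ and $z$ nonzero entries. Choose a basis of rows greedily, always taking a sparsest row outside the current span. Let $\omega_1\le\dots\le\omega_k$ be the numbers of nonzero entries in these rows, and put $\omega_0=0$. The rows outside the span of the first $j-1$ choices form the support of a $(k-j+1)$-dimensional subspace of $\col(H)$. So there are at least $s(k-j+1)$ of them, and each has at least $\omega_j$ nonzero entries. Therefore
\[
z\ \ge\ \sum_{j=1}^k(\omega_j-\omega_{j-1})\,s(k-j+1)\ =\ s\sum_{j=1}^k\omega_j .
\]
Put $w=\lfloor z/s\rfloor$. We have found a row basis $Y=H_{I,:}$ with at most $w$ nonzero entries, and in the same way there is such a column basis $X=H_{:,J}$. Since $\omega_j\ge s$, we also have $sk\le w$. The matrix $X_{I,:}$ is invertible and $H=X(X_{I,:})^{-1}Y$, so $H$ has the same support as $X\operatorname{adj}(X_{I,:})Y$.

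Fix $w$ and write $N=\beta nK$. We count the traces of these supports on $2N$ given positions. There are at most $2^w$ choices of $k$. Since $n=sK\le(2K)^s$, there are at most $n^k\le(2K)^w$ choices of $I$. Since $nk\le Kw$, there are at most $(eK)^{2w}$ choices for the supports of $X$ and $Y$. After these choices, the $2N$ entries are polynomials of degree at most $k+1\le2w/s$ in at most $2w$ variables. They have at most $(e(1+2\beta K^2))^{2w}$ zero patterns. In all there are at most $(2000\beta^2K^7)^w$ traces.

Each support has probability at least $ws/n^2=\beta w/N$. So the sample fails to be $s$-hitting with probability at most
\[
2\sum_{w\ge s}\bigl(2000\beta^2K^72^{-\beta/2}\bigr)^w\ \le\ 2\sum_{w\ge s}(8K)^{-w}\ \le\ (2K)^{-s}\ \le\ 1/n,
\]
when $\beta\ge c_2\log(2K)$ and $c_2$ is large.
\end{proof}

The logarithm in (b) cannot be removed by any scheme.

\begin{theorem}\label{thm:opt}
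If $\mu\ge16$, then $Q_\infty\ge\frac1{256}\min\{n^2,nK\log K\}$. Consequently
\[
Q_\infty=\Theta\bigl(\min\{n^2,\ \mu nr\log(\mu r)\}\bigr).
\]
\end{theorem}

\begin{proof}
Take a scheme with a smaller budget $Q$, and answer all its queries with $0$. Put $b=\lceil n/K\rceil\le2n/K$ and $p=4Q/n^2\le1/64$. We find $r$ unqueried $b\times b$ rectangles on disjoint rows and disjoint columns.

Suppose that fewer than $r$ have been found. Then $n'\ge n/2$ rows and columns remain, and $b\le n'/2$. At least $n'/2$ of the remaining columns have at most $2pn'$ queries in the remaining rows. A random set of $b$ remaining rows avoids the queries of such a column with probability at least $(1-4p)^b\ge e^{-8pb}\ge K^{-1/4}$. So some set of $b$ rows does this for at least $(n/4)K^{-1/4}\ge b$ columns, which gives the next rectangle.

Let $M$ be the indicator matrix of the union of the rectangles. Both $M$ and $-M$ lie in $\cM$ and agree with all the answers, so the scheme is not universal. The upper bound is Theorem~\ref{thm:upper}.
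\end{proof}

\subsection{Completion in few rounds}

\begin{theorem}\label{thm:rounds}
For every $T\ge2$,
\[
Q_T\ =\ O\bigl(T\Lambda^2\,\mu nr^{1+\frac1{2T-3}}\bigr).
\]
If $\mu\ge64$ and $n\ge(\mu r)^3$, then also
\[
Q_T\ \ge\ \tfrac1{1536}\,\mu nr^{1+\frac1{2T-3}} .
\]
\end{theorem}

In the range of the lower bound, attaining $O(Q_\infty)$ therefore takes $\Omega(\log r/\log\log K)$ rounds. Conversely, $O(\log 2r)$ rounds come within a factor $\Lambda^{O(1)}$ of it. The upper bound in Theorem~\ref{thm:rounds} counts entries only. Unlike Algorithm~\ref{alg}, the scheme behind it is not claimed to run in polynomial time.

\section{Discussion}\label{sec:disc}
We now compare our setting with the assumptions of \cite{BJ}. Write $M=U\Sigma V^T$ for the SVD and $U^k$ for the $k$-th row of $U$, as a column vector. Assumption A2 requires $\|\frac nd\sum_{k\in S}U^k(U^k)^T-I\|\le\delta_d$ for all sets $S$ of size $d$, where $d$ is the degree of the sampling graph, and the same for $V$. The recovery theorem of \cite{BJ} asks for $\delta_d\le1/6$.

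\begin{claim}\label{cl:a2}
If $r\ge2$ and $d\le n/13$, then $\delta_d\ge3/4$.
\end{claim}

The analysis in \cite{BJ} applies A2 only to the neighborhoods of the graph, and in that form the assumption can hold. However, the class of matrices then depends on the pattern. With pivoting, the same graphs work under A1 alone.

\begin{claim}\label{cl:exp}
Let $\Omega$ be a $d$-regular bipartite graph whose biadjacency matrix $G$ has second singular value $\sigma_2(G)<d/K$. Then Algorithm~\ref{alg} recovers every $M\in\cM$.
\end{claim}

A Ramanujan graph of degree $d\geq4\mu^2r^2$ satisfies this condition. Theorem~\ref{thm:upper} shows that such a quadratic degree is far more than pivoting needs. Both claims are proved in Appendix~\ref{app:claims}.

\section{Proof of Theorem~\ref{thm:rounds}}\label{sec:proof}
The two bounds have a common explanation. Suppose that the scheme reads about $\lambda K$ entries per line. After the first round, about $r/\lambda$ dimensions of the matrix can still be undetermined. The scheme can locate the lines that carry most of them, and sample those lines densely in the next round. An adversary then loses a factor $\lambda$ in moving these dimensions to other lines, and another factor $\lambda$ in hiding them again. So $r/\lambda^{2t-1}$ dimensions survive $t$ rounds. When this number falls below one, one more round finishes the job.

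\subsection{Lower bound}
Put $h=2T-3$, $m=\lfloor r^{1/h}\rfloor$ and $b=\lceil2n/K\rceil\le3n/K$. We show that no scheme with budget $Q\le mnK/768$ is universal. This suffices because $m\ge r^{1/h}/2$. If $m=1$, it follows from Theorem~\ref{thm:opt}, so let $m\ge2$. From $n\ge K^3$ we get $m\le4b$ and $Q\le bn/2$.

The construction rests on one observation. Suppose that the row space contains the differences $\one_{S_a}-\one_{S_{a+1}}$ for disjoint sets $S_1,\dots,S_m$. Then each new row can use whichever $\one_{S_a}$ avoids its queries, and all these rows together raise the rank by only one.

{\bf Layout}: There are levels $1,\dots,h+1$. Odd levels consist of columns and even levels of rows. A \emph{pool} is a set of $2b$ lines of one level, and all pools are disjoint. Level $l\le h$ has $(m-1)^{h-l}$ \emph{chains}, each a sequence of $m$ pools. Two consecutive pools of a chain form a \emph{link}. Level $h+1$ has one pool, which counts as a link by itself.

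Level $l$ has as many chains as level $l+1$ has links, and we fix a bijection between them. A link has at most $4b$ places for lines. Distribute these places evenly among the $m$ pools of the corresponding chain, and say that the line in a place is \emph{attached} to that pool. Each line is attached to at most two pools, and each pool has at most $8b/m$ lines attached to it.

Each pool will be given a \emph{core}, which is a subset of $b$ lines. The \emph{vector of a link} is the difference of the indicators of its two cores. At level $h+1$ it is the indicator of the single core. Let $\cS_l$ be the span of the indicators of the cores of level $l$, and let $\cD_l\subseteq\cS_l$ be the span of its link vectors. The link vectors of a level are independent, and
\[
r_0:=\sum_l\dim\cD_l=\sum_{i=0}^h(m-1)^i\le m^h\le r .
\]
There are at most $2r$ pools, and we will use at most $rb$ further rows and $rb$ further columns. So at most $5rb\le n/4$ rows are ever used, and likewise for columns.

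{\bf Choosing pools and cores}: Let $\Omega_t$ be the set of positions requested in the first $t$ rounds, and put $t(l)=\lceil l/2\rceil$. The adversary fills the pools of level $l$ in round $t(l)$, after seeing the requests and before answering them. It takes unused lines containing at most $4Q/n$ positions of $\Omega_{t(l)}$. At least $n/2$ such lines are always available.

When filling level $l+1$ it imposes one more condition. Each new line must meet each pool $P$ to which it is attached in at most $32bQ/n^2$ positions of $\Omega_{t(l)}$. The lines of $P$ contain at most $8bQ/n$ such positions, so each $P$ rules out fewer than $n/4$ lines, and the condition can be met. Altogether, the lines attached to $P$ then meet it in at most $256b^2Q/(mn^2)\le b$ positions of $\Omega_{t(l)}$. So as soon as level $l+1$ is filled, the cores of level $l$ can be chosen so that
\begin{equation}\label{eq:avoid}
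\text{no position of $\Omega_{t(l)}$ lies both in the core of $P$ and in a line attached to $P$.}
\end{equation}
The last core $S$ is chosen in round $T$. Since $Q\le bn/2$, some unused column $j$ meets the last pool in at most $b$ positions of $\Omega_T$. Choose $S$ so that $S\times\{j\}$ misses $\Omega_T$.

Thus the cores of level $1$ are known in round $1$, and those of level $l+1$ are known in round $t(l)+1$.

{\bf The matrices}: Call a subspace \emph{flat} if all its leverage scores are less than $2/b$. Note that $2/b\le K/n$. Flatness passes to subspaces, to sums of spaces with disjoint supports, and to all sufficiently close subspaces of the same dimension.

The adversary defines a matrix $M_l$ as soon as the cores of level $l$ are known, and it answers each round from its latest matrix. The matrix $M_l$ will vanish on unused lines and on the lines of later levels. For odd $l$ it will satisfy
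\begin{equation}\label{eq:inv}
\row(M_l)\cap\cS_l=\cD_l,\qquad \row(M_l)+\cS_l\text{ and }\col(M_l)\text{ are flat}.
\end{equation}
For even $l$ it will satisfy the same with rows and columns exchanged.

Let $M_1=\sum_a\one_{A_a}x_a^T$. Here the $A_a$ are disjoint sets of $b$ unused rows. The $x_a$ are the link vectors of level $1$, together with the indicators of $r-r_0$ disjoint sets of $b$ unused columns. Then \eqref{eq:inv} holds.

Suppose that $M_l$ has been defined, with $l$ odd; the even case is the transpose. For a link of level $l+1$ with vector $z$, and a row $i$ of that link, let $S(z,i)$ be the core of the pool in the corresponding chain to which $i$ is attached. Put
\[
G=\sum_z\sum_iz_i\,e_i\one_{S(z,i)}^T,\qquad M_{l+1}=M_l+\eta G,
\]
with $\eta>0$ small. By \eqref{eq:avoid}, $G$ vanishes on $\Omega_{t(l)}$. Since $M_{l+1}$ is defined in round $t(l)+1$, it agrees with all earlier answers.

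We check the invariant. First, $\row(M_{l+1})\subseteq\row(M_l)+\cS_l$ is flat. Next, let $x\in\ker M_l$. Then $x\perp\cD_l$, so $x$ has the same sum on all cores of a chain. Because $\row(M_l)\cap\cS_l=\cD_l$, these sums can be prescribed freely, one for each chain. The vector $Gx$ is the combination of the link vectors $z$ with these sums as coefficients. Hence $G(\ker M_l)=\cD_{l+1}$, and
\[
\col(M_{l+1})=\{y+\eta GM_l^+y:\ y\in\col(M_l)\}\oplus\cD_{l+1},
\]
where $M_l^+$ is the pseudoinverse. The space $\col(M_l)$ vanishes on the rows of level $l+1$, and both $G$ and $\cS_{l+1}$ are supported on those rows. So $\col(M_{l+1})\cap\cS_{l+1}=\cD_{l+1}$, and the rank has grown by $\dim\cD_{l+1}$. As $\eta\to0$, the space $\col(M_{l+1})+\cS_{l+1}$ tends to the flat space $\col(M_l)\oplus\cS_{l+1}$. It is therefore flat for small $\eta$.

The final matrix $M=M_{h+1}$ has rank $r$ and lies in $\cM$. Its column space contains $\one_S$, and its column $j$ is zero. So $M'=M+\eta\one_Se_j^T$ has the same column space, and its row space is flat for small $\eta>0$. Thus $M$ and $M'$ are distinct members of $\cM$ that agree on $\Omega_T$. \qed

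\subsection{Upper bound}
Given a pattern $\Omega$ and a subspace $W\subseteq\R^n$, let
\[
W_i=\{w\in W:\ w_j=0\text{ whenever }(i,j)\in\Omega\}
\]
be the part of $W$ that row $i$ does not see. Define the \emph{defect}
\[
\Delta_\Omega(W)=\min_{C\subseteq[n]}\Bigl(|C|+\sum_{i=1}^n\dim(W_i)^{-C}\Bigr).
\]
Enlarging $\Omega$ cannot increase it. Two other properties follow directly from the definition.
\begin{itemize}
\item {\bf D1}\quad Some set of at most $\Delta_\Omega(W)$ lines covers the support of every matrix that vanishes on $\Omega$ and has its rows in $W$. (Take the optimal $C$ and the rows with $(W_i)^{-C}\neq0$.)
\item {\bf D2}\quad If $F\subseteq W$, then $\Delta_\Omega(W)\le\Delta_\Omega(F)+\sum_i(\dim W_i-\dim F_i)$.
\end{itemize}
The scheme uses two kinds of pattern. The first needs no knowledge of the matrix.

\begin{lemma}\label{lem:gamma}
For $0<\tau\le n$, one can construct in polynomial time a symmetric pattern $\Gamma_\tau$, with at most $\Lambda n/\tau$ positions in each line, such that $\Delta_{\Gamma_\tau}(W)\le\tau\dim W$ for all $W$.
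\end{lemma}

This proves Theorem~\ref{thm:upper}(c). A matrix of rank $k\geq1$ that vanishes on $\Gamma_{s/2}$ is covered by $sk/2$ lines, so by \eqref{eq:delete} it is not $s$-spread.

The second kind is built for a known subspace, and its guarantee does not involve the dimension of that subspace.

\begin{lemma}\label{lem:pi}
Let $V^*$ be $(s/2)$-spread and let $0<\tau\le s/2$. There is a pattern $\Pi_\tau(V^*)$, with at most $\Lambda n/\tau$ positions in each row, that has the following property. Let $W=(V^*+E)^{-C}$ for any subspace $E$ and set $C$, and let $\kappa\ge\dim E+|C|/s$. Then some subspace $F\subseteq W$ satisfies
\[
\dim F\le\Lambda\kappa,\qquad\sum_i(\dim W_i-\dim F_i)\le\Lambda\tau\kappa .
\]
\end{lemma}

Now fix
\[
\lambda=9r^{1/(2T-3)},\qquad\tau=\frac{s}{3000\Lambda\lambda}.
\]
We measure progress as follows. A pattern $\Omega$ is \emph{$f$-good for a subspace $V$} if
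\[
\Delta_\Omega\bigl((V+E)^{-C}\bigr)\le f+\frac{s\dim E+|C|}{\lambda}\qquad\text{for all subspaces $E$ and sets $C$.}
\]
It is \emph{$f$-good for a matrix $M$} if it is $f$-good for $\row(M)$ and its transpose is $f$-good for $\col(M)$. The next lemma says that the answers on a good pattern locate all but an $O(1/\lambda)$ fraction of the remaining uncertainty.

\begin{lemma}\label{lem:loc}
Let $\Omega$ be $f$-good for $M_0\in\cM$, and let $\cN$ be the set of matrices in $\cM$ that agree with $M_0$ on $\Omega$.
\begin{enumerate}
\item[(a)] There are a set $C^*$ with $|C^*|\le14f$ and an $(s/2)$-spread subspace $V^*$ vanishing on $C^*$ such that the following holds. For every $M\in\cN$ there are a subspace $E'$ and a set $C'$ with
\[
\row(M)^{-(C^*\cup C')}\subseteq(V^*+E')^{-(C^*\cup C')},\qquad s\dim E'+|C'|\le224f/\lambda .
\]
\item[(b)] If $8f<s$, then all matrices in $\cN$ agree outside one set of fewer than $s$ lines.
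\end{enumerate}
\end{lemma}

Sampling the columns $C^*$ more densely then gains a factor $\lambda^2$ in a single round.

\begin{lemma}\label{lem:step}
In the setting of Lemma~\ref{lem:loc}(a), the pattern
\[
\Omega'=\Gamma_\tau\ \cup\ \Pi_\tau(V^*)\ \cup\ \bigl(\Gamma_{\tau/\lambda}\cap([n]\times C^*)\bigr)
\]
is $(f/\lambda^2)$-good for $\row(M)$, for every $M\in\cN$.
\end{lemma}

The four lemmas are proved in Appendices~\ref{app:patterns} and~\ref{app:rounds}.

\begin{proof}[Proof of the upper bound]
Put $f_t=sr/\lambda^{2t-1}$. For $t\le T-1$ we ensure that the positions read in the first $t$ rounds are $f_t$-good for every matrix in $\cM$ consistent with the answers.

In round $1$, read $\Gamma_\tau$. It is $f_1$-good by Lemma~\ref{lem:gamma}. After round $t<T-1$, choose any consistent $M_0\in\cM$ and apply Lemma~\ref{lem:loc}(a) to it and to its transpose. In round $t+1$, read the pattern of Lemma~\ref{lem:step} together with its counterpart for the column space. Their union is $f_{t+1}$-good. Since $|C^*|\le14f_1\le14n/\lambda$, each round reads $O(\Lambda n^2/\tau)=O(\Lambda^2nK\lambda)$ entries.

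After round $T-1$ we have $8f_{T-1}<s$. By Lemma~\ref{lem:loc}(b), the scheme now knows $M$ outside a known set of fewer than $s$ lines. By \eqref{eq:delete}, the known part contains an invertible $r\times r$ submatrix $M_{I,J}$. In round $T$, read the rows $I$ and the columns $J$, and output $M=M_{:,J}M_{I,J}^{-1}M_{I,:}$.
\end{proof}

\section{Conclusions}
The standard incoherence assumption is enough for universal matrix completion once the scheme has more than one round. The optimal number of entries is of order $\mu nr\log(\mu r)$, and all but $r$ rows and $r$ columns of them can be fixed in advance. With $T$ rounds, the exponent of the rank is $1+1/(2T-3)$.

Several questions remain. Our results concern exact entries and exact arithmetic, and a version that tolerates noise would be useful. We do not know whether the few-round rates can be attained in polynomial time, or whether the factor $\Lambda^2$ can be replaced by a logarithm. The tradeoff for $\mu r>n^{1/3}$ is also open.

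\appendix
\section{Proofs of Claims~\ref{cl:a2} and~\ref{cl:exp}}\label{app:claims}
\begin{proof}[Proof of Claim~\ref{cl:a2}]
Let $a_k\in\R^2$ consist of the first two coordinates of $U^k$. Since $\sum_k\|a_k\|^2=2$, at least $n/2$ indices have $\|a_k\|^2\le4/n$. A uniform unit vector $x\in\R^2$ satisfies $|\langle a_k,x\rangle|\le\|a_k\|/4$ with probability at least $1/(2\pi)$. So for some $x$, at least $n/(4\pi)\ge d$ indices have $\langle a_k,x\rangle^2\le1/(4n)$. For a set $S$ of $d$ such indices, $\frac nd\sum_{k\in S}\langle a_k,x\rangle^2\le1/4$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:exp}]
Let $H=U\Sigma V^T$ be the SVD of a nonzero residual. Its leverage scores are at most $K/n$. The entrywise square of $H$ factors as $H_{ij}^2=\langle U^i\otimes\Sigma U^i,\ \Sigma V^j\otimes V^j\rangle$. Each factor has squared Frobenius norm at most $(K/n)\|H\|_F^2$, so this also bounds the nuclear norm of the entrywise square. Since $\|G-\frac dn\one\one^T\|=\sigma_2(G)$,
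\[
\sum_{(i,j)\in\Omega}H_{ij}^2\ \ge\ \frac{d-K\sigma_2(G)}{n}\,\|H\|_F^2\ >\ 0 .
\]
So $\Omega$ contains a pivot until $H=0$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:gamma} and~\ref{lem:pi}}\label{app:pat}\label{app:patterns}
Let $X_1,\dots,X_n$ be subspaces of a finite-dimensional real space $\mathcal X$. Write $X_B=\sum_{i\in B}X_i$, and write $X_i/F$ for the image of $X_i$ in $\mathcal X/F$. Call the family \emph{$\tau$-dense} in $\mathcal X$ if
\[
\sum_i\dim(X_i/F)\ge\tau\dim(\mathcal X/F)\qquad\text{for all subspaces }F\subseteq\mathcal X.
\]
The \emph{slope} of a nonzero subspace $F$ is $\sum_i\dim(X_i\cap F)/\dim F$. If $F$ has the largest slope $\nu$, then the family $(X_i\cap F)$ is $\nu$-dense in $F$. To see this, subtract the slope inequality for a subspace of $F$ from the equality for $F$.

We also define, for $W\subseteq\R^n$,
\[
\psi_\theta(W)=\min_C\bigl(|C|+\theta\dim W^{-C}\bigr).
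\]
If $C$ attains this minimum, then $W^{-C}$ is $\theta$-spread. Otherwise we could improve $C$ by adding the support of a violating subspace.

We use the extractor of \cite[Corollary 5.4]{DPVR} with error $1/100$. There is an absolute constant $c_0$ such that, for $1\le m\le\ell-c_0$, there are $\exp(O(\log^3\ell))$ polynomial-time computable maps $g_y:\{0,1\}^\ell\to\{0,1\}^m$ with the following property. If $\rho_x$ are $k\times k$ matrices with $0\preceq\rho_x\preceq2^{-m-c_0}I$ and $\sum_x\rho_x=I$, then
\begin{equation}\label{eq:ext}
\mathbb E_y\sum_v\Bigl\|\sum_{x:\,g_y(x)=v}\rho_x-2^{-m}I\Bigr\|_*\le\frac k{50}.
\end{equation}
This is the strong extractor property for the state $\frac1k\sum_x|x\rangle\langle x|\otimes\rho_x$, whose conditional min-entropy is at least $m+c_0$.

\begin{lemma}\label{lem:blocks}
There is an absolute constant $c>0$ with the following property. For $1\le\tau\le n$, one can construct in polynomial time $\exp(O((\log\log n)^3))$ partitions of $[n]$, each into $q$ possibly empty blocks, where $c\tau\le q\le\tau$. For every $\tau$-dense family in a space of dimension $k$, the average of $\dim X_B$ over all these blocks is at least $0.98k$.
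\end{lemma}

\begin{proof}
Let $m$ be the largest integer with $2^{m+c_0+1}\le\tau$. If $m\le0$, use the single block $[n]$; a dense family spans the space. Otherwise embed $[n]$ in $\{0,1\}^\ell$ with $\ell=\lceil\log_2n\rceil$, and use the fibers of the maps $g_y$.

To apply \eqref{eq:ext}, we rescale the family as in \cite{BCCT}. Identify the space with $\R^k$, discard zero subspaces, and let the columns of $A_i$ be an orthonormal basis of $X_i$. We claim that for some $\gamma>0$,
\begin{equation}\label{eq:bl}
\prod_i\det(A_i^TZA_i)\ge\gamma(\det Z)^\tau\qquad\text{for all }Z\succeq I.
\end{equation}
Write $Z=O\operatorname{diag}(z_1,\dots,z_k)O^T$ with $O$ orthogonal and $z_1\ge\dots\ge z_k\ge1$. Call a tuple of sets $I_i\subseteq[k]$ admissible if $|I_i|=\dim X_i$ and $\sum_i|I_i\cap[j]|\ge\tau j$ for all $j\le k$. For such a tuple, summation by parts gives $\prod_i\prod_{a\in I_i}z_a\ge(\det Z)^\tau$. By the Cauchy--Binet formula, the left side of \eqref{eq:bl} is thus at least $(\det Z)^\tau$ times
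\[
\max_{\text{admissible }(I_i)}\ \prod_i\det\bigl((O^TA_i)_{I_i,:}\bigr)^2 .
\]
This is a continuous function of $O$. To see that it is positive, let $I_i$ be the lexicographically first row basis of $O^TA_i$. Then $|I_i\cap[j]|=\dim(X_i/F)$, where $F$ is spanned by the last $k-j$ columns of $O$. So this tuple is admissible by density. Compactness of the orthogonal group gives \eqref{eq:bl}.

It follows that $\sum_i\log\det(A_i^TZA_i)-\frac\tau2\log\det Z$ attains its minimum on $\{Z\succeq I\}$. At a minimizer, its derivative in each direction $Z^{1/2}uu^TZ^{1/2}$ is nonnegative. This says that $P:=\sum_iP_i\succeq\frac\tau2I$, where $P_i$ is the orthogonal projection onto $Z^{1/2}X_i$.

Put $\rho_i=P^{-1/2}P_iP^{-1/2}$, and put $\rho_x=0$ for all other $x$. Then $\sum_i\rho_i=I$ and $\rho_i\preceq\frac2\tau I$, so \eqref{eq:ext} applies. The matrix $\sum_{i\in B}\rho_i$ has rank $\dim X_B$, so the term of $B$ in \eqref{eq:ext} is at least $2^{-m}(k-\dim X_B)$. The lemma follows.
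\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
If $\tau<1$, take all positions. Otherwise let $\Gamma_\tau$ be the union of the squares $B\times B$ over those blocks of Lemma~\ref{lem:blocks} with $|B|\le10n/q$. These are at least $90\%$ of the blocks, and the bound on each line holds.

First let $W$ be $\tau$-spread. We claim that $\sum_i\dim W_i\le\tau\dim W$. If not, take a subspace $F\subseteq W$ of largest slope for the family $(W_i)$. Then $X_i=W_i\cap F$ is $\tau$-dense in $F$. Let $Y_j$ be the span of the $j$-th coordinate functional in the dual of $F$. Since $F$ is $\tau$-spread, the family $(Y_j)$ is $\tau$-dense in this dual. For each of the two families, at most $4\%$ of the blocks span a space of dimension at most $\frac12\dim F$. So some retained block has $\dim X_B+\dim Y_B>\dim F$. But $Y_B$ annihilates $X_B$, because $B\times B\subseteq\Gamma_\tau$. This is a contradiction.

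For general $W$, let $C$ attain $\psi_\tau(W)$. We have $(W_i)^{-C}\subseteq(W^{-C})_i$, and $W^{-C}$ is $\tau$-spread. Hence $\Delta_{\Gamma_\tau}(W)\le|C|+\tau\dim W^{-C}=\psi_\tau(W)\le\tau\dim W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pi}]
If $\tau<1$, take all positions and $F=0$. Otherwise collect the partitions of Lemma~\ref{lem:blocks} for all parameters $1,2,4,\dots$ not exceeding $\tau$. We first show that every family of subspaces satisfies
\begin{equation}\label{eq:phi}
\Phi(X):=\min_F\Bigl(\tau\dim F+\sum_i\dim(X_i/F)\Bigr)\ \le\ \frac3c\sum_B\dim X_B,
\end{equation}
where $B$ runs over all blocks of all these partitions.

We use induction on the dimension of the ambient space. If all $X_i$ are zero, there is nothing to prove. Otherwise let $F$ have the largest slope $\nu$, and note that $\nu\ge1$. Apply Lemma~\ref{lem:blocks} to $(X_i\cap F)$, with the largest power of two not exceeding $\min(\nu,\tau)$. This gives
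\[
\sum_B\dim(X_B\cap F)\ge\frac c3\min(\nu,\tau)\dim F .
\]
Since $\dim X_B=\dim(X_B\cap F)+\dim(X_B/F)$, it remains to show that
\[
\Phi(X)\le\min(\nu,\tau)\dim F+\Phi(X/F).
\]
If $\nu\ge\tau$, lift an optimal subspace from the quotient. If $\nu<\tau$, all slopes in the quotient are at most $\nu$, by the maximality of $\nu$. Then $\Phi(X/F)=\sum_i\dim(X_i/F)$, while $\Phi(X)\le\sum_i\dim X_i=\nu\dim F+\sum_i\dim(X_i/F)$. This proves \eqref{eq:phi}.

Call $J\subseteq[n]$ a basis if restriction to $J$ is an isomorphism from $V^*$ onto $\R^J$. By the base packing theorem \cite{Edm}, a matroid has $a$ disjoint bases if deleting any set $D$ lowers its rank by at most $|D|/a$. So $V^*$ has $\lfloor s/2\rfloor$ disjoint bases, each of size $\dim V^*\le2n/s$.

Put $u=\lfloor s/(2\tau)\rfloor\ge s/(4\tau)$. In each partition, give each block $u$ of these bases, using no basis twice. Let every row in a block read the bases given to that block. This costs at most $n/\tau$ positions per row and partition, and it defines $\Pi_\tau(V^*)$.

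Now let $W=(V^*+E)^{-C}$. The vectors of $W$ that vanish on a basis $J$ form a space of dimension at most $\dim E+|J\cap C|$. This space contains $\sum_{i\in B}W_i$ for each of the $u$ bases $J$ given to $B$. Averaging over these bases and summing over one partition gives
\[
\sum_B\dim\sum_{i\in B}W_i\ \le\ \tau\dim E+|C|/u\ \le\ 4\tau\kappa .
\]
Sum over the partitions and apply \eqref{eq:phi} to the family $(W_i)$ in $W$. We get $\Phi\le\Lambda\tau\kappa$, and an optimal $F$ has both required properties.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:loc} and~\ref{lem:step}}\label{app:rounds}
\begin{proof}[Proof of Lemma~\ref{lem:loc}]
Write $V_0=\row(M_0)$. Take any $M_1,\dots,M_L\in\cN$, and put $W=\sum_{l=0}^L\row(M_l)$. Let the rows $R$ and columns $C$ form a smallest set of lines covering the supports of all the differences $M_l-M_0$. Put $g=|R|+|C|$.

{\bf Bounding $g$}: The rows of $M_l$ outside $R$ span a subspace of codimension at most $\lfloor|R|/s\rfloor$ in $\row(M_l)$. Outside $C$ they agree with rows of $M_0$. Hence $W^{-C}=(V_0+E)^{-C}$ for some $E$ with $\dim E\le L\lfloor|R|/s\rfloor$.

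With the columns $C$ set to zero, the differences vanish on $\Omega$ and have their rows in $W^{-C}$. By minimality, covering them takes $|R|$ lines. So D1 and goodness give
\begin{equation}\label{eq:cover}
|R|\ \le\ \Delta_\Omega(W^{-C})\ \le\ f+\frac{Ls\lfloor|R|/s\rfloor+|C|}{\lambda}.
\end{equation}
Add the transposed inequality and recall that $\lambda\ge9$. If $L\le\lambda/4$, or if $g<s$, the result is $g\le2f+g/2$. Thus
\begin{equation}\label{eq:g}
g\le4f\qquad\text{whenever $L\le\lambda/4$ or $g<s$.}
\end{equation}

{\bf Part (b)}: Add matrices of $\cN$ one at a time. By \eqref{eq:g} with $L=1$, each addition raises $g$ by at most $4f$. So if $g\le4f$ before an addition, then $g\le8f<s$ after it, and \eqref{eq:g} gives $g\le4f$ again. The differences have only finitely many supports, so $4f$ lines cover them all.

{\bf Bounding the joint row space}: Now let $L\le\lambda/4$. By \eqref{eq:cover} and \eqref{eq:g}, we have $\Delta_\Omega(W^{-C})\le2f$. Let $D$ attain this defect. Put $\widehat C=C\cup D$, so that $|\widehat C|\le6f$, and put
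\[
Z_l=\bigl(\row(M_0)+\dots+\row(M_l)\bigr)^{-\widehat C}.
\]
Let $x_i^l\in Z_l$ be row $i$ of $M_l-M_0$ with the coordinates in $\widehat C$ set to zero. It lies in $((W^{-C})_i)^{-D}$.

Modulo $Z_{l-1}$, the vectors $x_1^l,\dots,x_n^l$ are the images of the rows of $M_l$, and they span $Z_l/Z_{l-1}$. Apply to them all linear functionals on $Z_l/Z_{l-1}$. This yields a subspace of $\col(M_l)$ of dimension $\dim(Z_l/Z_{l-1})$, whose support is $\{i:x_i^l\notin Z_{l-1}\}$. So this set has at least $s\dim(Z_l/Z_{l-1})$ elements. For fixed $i$, the vectors $x_i^l$ with $x_i^l\notin Z_{l-1}$ are linearly independent. Counting the pairs $(i,l)$ in two ways, we get
\[
s(\dim Z_L-\dim Z_0)\ \le\ \sum_i\dim\bigl((W^{-C})_i\bigr)^{-D}\ \le\ 2f .
\]
Using $\widehat C$ in the definition of $\psi_\theta$, we conclude that
\begin{equation}\label{eq:psi}
\psi_\theta(W)\le\theta r+7f\qquad\text{for $\theta\le s/2$ and $L\le\lambda/4$.}
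\end{equation}

{\bf Part (a)}: Put $\delta=7f/\lfloor\lambda/4\rfloor\le56f/\lambda$. Start from $W=V_0$, for which $\psi_{s/4}(W)=sr/4$ because $V_0$ is $s$-spread. Repeatedly add the row space of a matrix in $\cN$, as long as this raises $\psi_{s/4}$ by more than $\delta$. By \eqref{eq:psi}, the process stops after fewer than $\lfloor\lambda/4\rfloor$ additions.

For the final $W$, let $C^*$ attain $\psi_{s/2}(W)$, and put $V^*=W^{-C^*}$. This space is $(s/2)$-spread. Since $W\supseteq V_0$, we have $\dim V^*\ge r-|C^*|/s$. So \eqref{eq:psi} gives $|C^*|\le14f$.

Given $M\in\cN$, let $C$ now denote a set attaining $\psi_{s/4}(W+\row(M))$. Put
\[
C'=C\setminus C^*,\qquad k=\dim(W+\row(M))^{-C}-\dim W^{-C}.
\]
The inclusion in (a) holds for some $E'$ of dimension $k$. The function $C\mapsto\dim W^{-C}$ is submodular and $V^*$ is $(s/2)$-spread, so
\[
\dim W^{-(C\cap C^*)}-\dim W^{-C}\ \le\ \dim W^{-C^*}-\dim W^{-(C\cup C^*)}\ \le\ 2|C'|/s .
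\]
Using $C\cap C^*$ in the definition of $\psi_{s/4}(W)$, we get
\[
\psi_{s/4}(W)\ \le\ |C|+\frac s4\dim W^{-C}-\frac{|C'|}2\ =\ \psi_{s/4}(W+\row(M))-\frac{sk}4-\frac{|C'|}2 .
\]
The process has stopped, so $sk+|C'|\le4\delta\le224f/\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Fix $M\in\cN$, with $E'$ and $C'$ as in Lemma~\ref{lem:loc}(a). For arbitrary $E$ and $C$, put
\[
W=(\row(M)+E)^{-C},\qquad\kappa=\dim E+\frac{|C|+224f/\lambda}{s}.
\]
Subscripts $i$ on $W$ and on its subspaces $F$, $F(D)$ below refer to $\Omega'$. We use the three parts of $\Omega'$ in turn.

{\bf The pattern $\Pi_\tau(V^*)$}: Let $\pi$ set the coordinates in $C^*\cup C'$ to zero. Then
\[
\pi W\subseteq\widetilde W:=\bigl(V^*+(E'+E)^{-C^*}\bigr)^{-(C\cup C')}.
\]
Let $\widetilde F\subseteq\widetilde W$ be given by Lemma~\ref{lem:pi}, and put $F=W\cap\pi^{-1}(\widetilde F)$. The map $\pi$ preserves zero coordinates, so it embeds $W_i/F_i$ in the corresponding quotient for $\widetilde W$ and $\widetilde F$. Therefore
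\begin{equation}\label{eq:s1}
\sum_i(\dim W_i-\dim F_i)\le\Lambda\tau\kappa .
\end{equation}
For $D\subseteq C^*$, let $F(D)$ consist of the vectors in $F$ that vanish on $C^*\setminus D$. Its image under $\pi$ has dimension at most $\Lambda\kappa$. The kernel of $\pi$ on $F(D)$ lies in $W\cap\R^{C'\cup D}$. Since $\row(M)$ is $s$-spread, that space has dimension at most $\dim E+(|C|+|C'|+|D|)/s$. Hence
\begin{equation}\label{eq:FD}
\dim F(D)\le2\Lambda\kappa+|D|/s .
\end{equation}
Taking $D=C^*$ gives $\dim F\le2\Lambda\kappa+14f/s\le3\Lambda\lambda\kappa$.

{\bf The dense columns}: Apply Lemma~\ref{lem:gamma}, with parameter $\tau/\lambda$, to the projection of $F$ onto $\R^{C^*}$. For this space only the positions in $[n]\times C^*$ matter, and those belong to $\Omega'$. The restriction of $F_i$ to $C^*\setminus D$ has dimension $\dim F_i-\dim F(D)_i$. So we obtain a set $D\subseteq C^*$ with
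\begin{equation}\label{eq:s2}
|D|+\sum_i\bigl(\dim F_i-\dim F(D)_i\bigr)\ \le\ \frac\tau\lambda\dim F\ \le\ 3\Lambda\tau\kappa .
\end{equation}

{\bf The pattern $\Gamma_\tau$}: By \eqref{eq:FD} and \eqref{eq:s2}, we have $\dim F(D)\le5\Lambda\kappa$. So $\Delta_{\Omega'}(F(D))\le5\Lambda\tau\kappa$ by Lemma~\ref{lem:gamma}. Combining this with \eqref{eq:s1} and \eqref{eq:s2} through D2,
\[
\Delta_{\Omega'}(W)\ \le\ 9\Lambda\tau\kappa\ \le\ \frac{s\kappa}{300\lambda}\ \le\ \frac f{\lambda^2}+\frac{s\dim E+|C|}{\lambda}. \qedhere
\]
\end{proof}

\end{document}
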